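# The Exact Cost of Accuracy in a Tractable Sequencing POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Rusmevichientong and Van Roy introduced a class of product-sequencing POMDPs whose beliefs are described by $K$ parameters, and solved it to accuracy $\epsilon$ on a grid of roughly $\epsilon^{-K}$ points. We determine the best exponent that any algorithm can achieve. For every $K$, we give a method whose running time grows as $\epsilon^{-K/2-\eta}$, for any $\eta>0$. For every $K\ge2$ and every rational discount factor, the exponent $K/2$ is optimal under the Strong Exponential Time Hypothesis. The case $K=1$ is an exception: some optimal campaign never raises its price, and the problem can be solved in time polynomial in $\log(1/\epsilon)$.

## 1 Introduction

A retailer offers products, one at a time, to a customer of unknown profile until she buys one. Rusmevichientong and Van Roy [11] studied this partially observable Markov decision problem (POMDP) when the logarithms of the rejection probabilities are generated by $K$ basis functions. They obtained an $\epsilon$-optimal policy from a grid of $O((\epsilon^{-1}\ln\epsilon^{-1})^K)$ points, and remarked that no grid method could do much better. We ask whether the exponent $K$ belongs to the problem or only to the grid. We know of no later improvement of this exponent, and of no lower bound for the class.

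Under the Strong Exponential Time Hypothesis (SETH), we show that the optimal exponent of $1/\epsilon$ is

$$0\quad\text{if }K=1,\qquad\qquad K/2\quad\text{if }K\ge2 .$$

General bounds for POMDPs are usually expressed through grids or covers of the belief space [7, 9], which again give exponent $K$ here. The lower bounds of Chow and Tsitsiklis [4] count queries to an unknown model, so they do not apply to an explicitly given instance.

Our arguments draw on several sources. The square-root saving in the approximation of convex bodies goes back to Dudley [5]. Gaubert, McEneaney and Qu [6] identified it for max-plus approximations of value functions. We obtain it by applying the kernel construction of Arya, da Fonseca and Mount [2] to partial campaigns. Prices that fall when no sale occurs are familiar from Lazear [8] and from Mason and Välimäki [10]. For $K=1$ we prove this property for an arbitrary prior and catalog in discrete time, and turn it into an algorithm.

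Our lower bound starts from the hardness of Subset Sum proved by Abboud, Bringmann, Hermelin and Shabtay [1], and like theirs it uses average-free sets in the manner of Behrend [3]. The main difficulty is that the model has no observable state. Every product is always available and all belief updates commute, so any constraint on the sequence must be enforced by revenue alone.

Section 2 fixes notation. Section 3 gives the general algorithm, Section 4 treats $K=1$, and Section 5 proves the lower bound. Section 6 draws consequences for two related models, and Section 7 concludes.

## 2 Problem Formulation

The customer's profile lies in a finite set $\mathcal S$ and has a positive prior $\phi_0$. Each profile $x$ has a vector $a_x\in\mathbb R^K_+$. Each product $u$ in a finite set $\mathcal U$ has a price $R_u\ge0$ and an *exposure* $\zeta_u\in\mathbb R_+^K$. Given $x$, responses are independent, and $u$ is rejected with probability

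$$q_u(x)=e^{-a_x\cdot\zeta_u}.$$

This is Assumption 1(a) of [11], with $a_{x,l}=-\ln f_l(x)$. Their Assumption 1(b) says that the $a_x$ span $\mathbb R^K$. Our algorithms do not need it, and our hard instances satisfy it.

A *campaign* is a sequence $\pi=(\pi_1,\pi_2,\dots)$ of products, with repetitions allowed. It stops at the first purchase. With discount factor $\beta\in(0,1)$, its expected revenue from profile $x$ is

$$v_\pi(x)=\sum_{t\ge1}\beta^{t-1}R_{\pi_t}\big(1-q_{\pi_t}(x)\big)\prod_{s<t}q_{\pi_s}(x).$$

Past rejections are summarized by their total exposure $\gamma\in\mathbb R^K_+$. We do not normalize beliefs, and we set

$$Z(\gamma)=\sum_x\phi_0(x)e^{-a_x\cdot\gamma},\qquad V_\pi(\gamma)=\sum_x\phi_0(x)v_\pi(x)e^{-a_x\cdot\gamma},\qquad W=\max_\pi V_\pi .$$

The value function of [11] is $W/Z$, and the optimal revenue is $V^*=W(0)$. The function $W$ is the unique bounded solution of

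$$W(\gamma)=\max_u\big\{R_u\big(Z(\gamma)-Z(\gamma+\zeta_u)\big)+\beta W(\gamma+\zeta_u)\big\}.\tag{1}$$

The data $\beta,\phi_0,a_x,R_u,\zeta_u$ are rational, with total bit length $L$. A campaign is *$\epsilon$-optimal* if $V_\pi(0)\ge(1-\epsilon)V^*$. An algorithm must output one as a list of products and repetition counts, the last count being infinite. Running times count bit operations, and $K$ is a constant. We ignore the trivial case $V^*=0$. In all other cases a single offer shows that $V^*\ge2^{-O(L)}$.

## 3 A Pruning Method and Its Analysis

Each $V_\pi$ is convex in $\gamma$. We can therefore represent a partial campaign by its exposure and its revenue so far, and retain only an approximate convex hull of these points in $\mathbb R^{K+1}$.

**Theorem 1** *For every $K$ and $\eta>0$, an $\epsilon$-optimal campaign can be computed in time*

$$\frac{L^{O(1)}}{1-\beta}\left(\frac1{(1-\beta)\epsilon}\right)^{K/2+\eta}.$$

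The magnitudes of $a_x$, $\zeta_u$ and $R_u$ enter this bound only through their bit lengths. The grid size in [11] grows polynomially with the magnitudes themselves.

### 3.1 Pruning a Point Set

For a linear function $\ell$ and a finite set $X$, let $\operatorname{wid}_\ell X=\max_X\ell-\min_X\ell$. The next lemma is a version of the construction in [2]. We include a proof to control the bit complexity.

**Lemma 1** *Fix $d$ and $\eta>0$. Given a finite $X\subset\mathbb Q^d$ and $\delta\in(0,1)$, one can find $Y\subseteq X$ of size $O(\delta^{-(d-1)/2-\eta})$ such that*
$$\max_Y\ell\ge\max_X\ell-\delta\operatorname{wid}_\ell X\quad\text{for every linear }\ell.$$
*The time per point is polynomial in $\log(1/\delta)$ and the largest bit length of a point.*

*Proof:* For a convex body $C$ and $y\in C$, let $M^\lambda(y)=y+\lambda((C-y)\cap(y-C))$. We use two facts [2, Lemmas 2.3 and 2.6].

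- If $M^{1/5}(y)$ meets $M^{1/5}(y')$, then $M^{1/5}(y')\subseteq M^{4/5}(y)$.
- If $C$ is nested between concentric balls of fixed radii and $\tau$ is small, then any disjoint family of regions $M^{1/5}(y)$ with centers at distance $\tau$ from $\partial C$ has $O(\tau^{-(d-1)/2})$ members.

We first split $X$ into $O(\tau^{-(d-1)/2})$ parts so that, for every $\ell$, any part containing a maximizer has $\ell$-width $O(\tau)\operatorname{wid}_\ell X$. The constants depend only on $d$.

Work in the affine hull of $X$. Choose an affine basis from $X$ greedily, each point being farthest from the affine span of its predecessors, and map it to the standard simplex. Then $X$ lies in a fixed cube, and its width in every unit direction is at least a constant. Round $X$ to a grid, moving each point by at most $\tau$. Let $B$ be the convex hull of the rounded points, and let $C$ be its $\tau$-neighborhood.

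Take a maximal disjoint family of regions $M^{1/5}(y)$ with $y\in\partial B$. The corresponding regions $M^{4/5}(y)$ cover $\partial B$. Assign each rounded point within $2\tau$ of $\partial B$ to a region that contains a nearest boundary point. The remaining points form one further part.

Let $\ell$ have unit norm. By the definition of $M^{4/5}(y)$, the depth $\max_C\ell-\ell$ varies over this region by a factor of at most $9$. A maximizer of $\ell$ is rounded to within $2\tau$ of $\partial B$, and its region contains a point of depth at most $5\tau$. Its part therefore has width $O(\tau)$. For fixed $\tau$ there are finitely many possible rounded sets, so the assignment can be read from a fixed table.

Now split each part recursively, always starting from the original coordinates. After $j$ rounds there are at most $(c\tau^{-(d-1)/2})^j$ parts, where $c$ depends only on $d$. The part containing a given maximizer has width at most $(c\tau)^j\operatorname{wid}_\ell X$. Stop when $(c\tau)^j\le\delta$, and keep one point from each part. A sufficiently small constant $\tau$ gives the stated size. ∎

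### 3.2 Proof of Theorem 1

*Proof:* Let $H=\lceil\ln(2/\epsilon)/(1-\beta)\rceil$ and $\delta=\epsilon/(12H)$. A prefix of a campaign has an exposure $\gamma$ and an expected discounted revenue $r\in[0,V^*]$. We store $\gamma$ exactly, together with a rational $\tilde r$ satisfying $|\tilde r-r|\le\delta V^*$. The *cell* of $\gamma$ is the vector $(\lfloor\log_2\gamma_l\rfloor)_{l\le K}$, with entry $-\infty$ for a zero coordinate. Prefixes of length at most $H$ occupy $O((L+\log H)^K)$ cells.

Start with the empty prefix. For $t=1,\dots,H$, extend every retained prefix by every product, and apply Lemma 1 to the points $(\gamma,\tilde r)$ in each cell. Output the final prefix with the largest $\tilde r$, continued arbitrarily. The running time follows from Lemma 1 with $d=K+1$, after absorbing logarithms into $\eta$.

Let $m_t$ be the largest value of $r+\beta^tW(\gamma)$ among the prefixes retained at step $t$, so that $m_0=V^*$. By (1), some extension $(\gamma^*,r^*)$ at step $t$ has value $m_{t-1}$. Let $\pi$ be optimal at $\gamma^*$, and put

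$$\ell(\gamma,r)=r+\beta^t\big[V_\pi(\gamma^*)+\nabla V_\pi(\gamma^*)\cdot(\gamma-\gamma^*)\big].$$

Convexity gives $\ell(\gamma,r)\le r+\beta^tW(\gamma)$, with equality at $(\gamma^*,r^*)$. If $\gamma$ and $\gamma'$ lie in the cell of $\gamma^*$, then $|\gamma_l-\gamma'_l|\le\gamma^*_l$ for every $l$. Hence

$$|\nabla V_\pi(\gamma^*)\cdot(\gamma-\gamma')|\le\sum_x\phi_0(x)v_\pi(x)\,(a_x\cdot\gamma^*)e^{-a_x\cdot\gamma^*}\le V^*/e .$$

The stored points in this cell thus have $\ell$-width at most $2V^*$. Allowing for the error in $\tilde r$, we get $m_t\ge m_{t-1}-4\delta V^*$. Since $\beta^HW\le\epsilon V^*/2$, the output earns at least $(1-4H\delta-2\delta-\epsilon/2)V^*\ge(1-\epsilon)V^*$. ∎

## 4 A Polynomially Solvable Case

For $K=1$, Theorem 1 gives exponent $1/2$. In fact a logarithmic dependence on the accuracy suffices.

**Theorem 2** *If $K=1$, then some optimal campaign has nonincreasing prices and offers each product in at most one consecutive run. An $\epsilon$-optimal campaign can be computed in time polynomial in $L$ and $\log(1/\epsilon)$.*

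Delete the profiles with $a_x=0$, who never buy, without renormalizing the prior. Set aside the products with $\zeta_u=0$. Then set aside, one at a time, any product $u$ for which another remaining product $v$ has $R_v\ge R_u$ and $\zeta_v\ge\zeta_u$. Number the rest so that

$$R_1>\dots>R_N,\qquad0<\zeta_1<\dots<\zeta_N .$$

A *markdown* is a campaign in these products with nondecreasing indices. Let $W_i$ be the maximum of $V_\pi$ over markdowns that use only $i,\dots,N$. For any product $u$, let

$$Q_i(\gamma,u)=R_u\big(Z(\gamma)-Z(\gamma+\zeta_u)\big)+\beta W_i(\gamma+\zeta_u).$$

We will show that $W_1$ solves (1), and then locate its switching points by bisection.

### 4.1 Single Crossing

Let $\mu=-Z'$. This is a positive sum of exponentials, so it is log-convex. Let $a_*=\min_xa_x$, and write $\hat F(\gamma)=e^{a_*\gamma}F(\gamma)$ for any function $F$. Then $\hat\mu$ is nonincreasing, and $\kappa_0=\hat\mu(\infty)/\hat\mu(0)$ is at least $2^{-O(L)}$.

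We call $F$ *rising* if, whenever $\gamma<\gamma'$, there is a $\kappa\in[\kappa_0,1]$ with $\hat F(\gamma')\ge\kappa\hat F(\gamma)$. A maximum of finitely many rising functions is rising.

**Lemma 2** *For every $i$ and $1\le u<v\le N$, the function $Q_i(\cdot,v)-Q_i(\cdot,u)$ is rising.*

*Proof:* Summation by parts gives

$$V_\pi(\gamma)=R_{\pi_1}Z(\gamma)-\sum_{t\ge1}\beta^{t-1}(R_{\pi_t}-\beta R_{\pi_{t+1}})\,Z(\gamma+\zeta_{\pi_1}+\dots+\zeta_{\pi_t}).$$

For a markdown, the coefficients in the sum are nonnegative. As a function of $p=Z(\gamma)$, the quantity $Z(\gamma+s)$ has derivative $\mu(\gamma+s)/\mu(\gamma)\in(0,1]$. This ratio is nondecreasing in $\gamma$, so $Z(\gamma+s)$ is concave in $p$.

Thus $W_i$ is convex and Lipschitz in $p$. Its one-sided derivative at $p=Z(\gamma)$ is a nonincreasing function $\omega_i(\gamma)$, and for every product $u$,

$$Q_i(\gamma,u)=\beta W_i(\gamma)+\int_0^{\zeta_u}\big(R_u-\beta\omega_i(\gamma+s)\big)\mu(\gamma+s)\,ds.\tag{2}$$

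The difference in the lemma is therefore $F(\gamma)=\int_0^{\zeta_v}h_\gamma(s)\mu(\gamma+s)\,ds$, where

$$h_\gamma(s)=\begin{cases}R_v-R_u,&s<\zeta_u,\\R_v-\beta\omega_i(\gamma+s),&s\ge\zeta_u.\end{cases}$$

There is an $s_0\in[0,\zeta_v]$ with $h_\gamma\le0$ before $s_0$ and $h_\gamma\ge0$ after it. For $\gamma'>\gamma$ we have $h_{\gamma'}\ge h_\gamma$, and $\mu(\gamma'+s)/\mu(\gamma+s)$ is nondecreasing in $s$. Consequently,

$$F(\gamma')\ge\int_0^{\zeta_v}h_\gamma(s)\mu(\gamma'+s)\,ds\ge\frac{\mu(\gamma'+s_0)}{\mu(\gamma+s_0)}F(\gamma).$$

So we may take $\kappa=\hat\mu(\gamma'+s_0)/\hat\mu(\gamma+s_0)$. ∎

### 4.2 Optimality of Markdowns

For $i<N$, let $E_i=W_{i+1}-Q_{i+1}(\cdot,i)$. Suppose we offer product $i$ exactly $j\in\{0,1,\dots,\infty\}$ times, and then follow the best markdown in $i+1,\dots,N$. By telescoping, the value is

$$W_{i+1}(\gamma)-\sum_{0\le t<j}\beta^tE_i(\gamma+t\zeta_i).\tag{3}$$

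The maximum of (3) over $j$ is $W_i(\gamma)$.

**Lemma 3** *Each $E_i$ is rising, and $W_i=\max_{i\le u\le N}Q_i(\cdot,u)$ for every $i$. Moreover, $W_1=W$.*

*Proof:* The equation is clear for $i=N$. Suppose it holds for $i+1$. Then $E_i=\max_{v>i}[Q_{i+1}(\cdot,v)-Q_{i+1}(\cdot,i)]$ is continuous and rising. So there is a $\theta\in[0,\infty]$ with $E_i<0$ on $[0,\theta)$ and $E_i\ge0$ on $[\theta,\infty)$. By (3), it is best to offer $i$ until the exposure reaches $\theta$.

On $[\theta,\infty)$ we have $W_i=W_{i+1}$ and $Q_i=Q_{i+1}$, so the equation holds there. On $[0,\theta)$ we have $W_i=Q_i(\cdot,i)$. Suppose that $F=Q_i(\cdot,v)-Q_i(\cdot,i)$ is positive at some $\gamma<\theta$, for some $v>i$. By Lemma 2, $\hat F$ is bounded below by a positive constant on $[\gamma,\infty)$.

If $\theta<\infty$, this contradicts $F(\theta)\le E_i(\theta)=0$.

If $\theta=\infty$, then $W_i$ is the value of repeating $i$ forever. Write $\bar q_u=e^{-a_*\zeta_u}$ and $I_u=R_u(1-\bar q_u)/(1-\beta\bar q_u)$. Comparing $W_i$ with the value of repeating $v$, and letting $\gamma\to\infty$, gives $I_i\ge I_v$. But $\hat F$ converges to a positive multiple of $(1-\beta\bar q_v)(I_v-I_i)\le0$, which is again a contradiction. This completes the induction.

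It remains to check the products that were set aside. If $\zeta_u=0$, then $Q_1(\cdot,u)=\beta W_1\le W_1$. Otherwise some retained $v$ has $R_v\ge R_u$ and $\zeta_v\ge\zeta_u$. The integrand in (2) for $v$ can change sign only from negative to positive, so

$$Q_1(\cdot,u)\le\max\{\beta W_1,Q_1(\cdot,v)\}\le W_1 .$$

Hence $W_1$ solves (1). ∎

### 4.3 Proof of Theorem 2

*Proof:* Lemma 3 gives the first assertion. For the second, we compute thresholds $\theta_{N-1},\dots,\theta_1\in\mathbb Q_+\cup\{\infty\}$ in that order, with $\theta_N=\infty$. The campaign offers $i$ while $\gamma<\theta_i$, and then passes to $i+1$.

Let $\widetilde W_i$ be the value of this rule when started with product $i$. At rational $\gamma$, its run lengths are found by division, and $e^{a_*\gamma}\widetilde W_i(\gamma)$ is a sum of at most $N|\mathcal S|$ geometric series. It can be evaluated in time polynomial in the bit lengths involved and the number of digits required.

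Suppose that $e^{a_*\gamma}(W_{i+1}-\widetilde W_{i+1})\le\xi$ everywhere. We can then estimate $\hat E_i$ within $3\xi$. The function $\hat E_i$ has Lipschitz constant $2^{O(L)}$, and it varies by at most $\xi$ beyond some $\Gamma=2^{O(L)}\log(2+1/\xi)$. Both facts follow from the corresponding bounds for $\hat Z$ and $\hat V_\pi$, which are uniform in $\pi$.

If the estimate at $0$ is nonnegative, set $\theta_i=0$. Otherwise, if the estimate at $\Gamma$ is negative, set $\theta_i=\infty$. In the remaining case, bisect $[0,\Gamma]$, keeping a negative estimate at the left endpoint and a nonnegative one at the right. Stop when the Lipschitz bound limits the variation of $\hat E_i$ on the interval to $\xi$, and let $\theta_i$ be the right endpoint. Since $E_i$ is rising, in every case

$$\hat E_i\le4\xi/\kappa_0\ \text{ on }[0,\theta_i),\qquad\hat E_i\ge-3\xi\ \text{ on }[\theta_i,\infty).$$

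It follows from (3) that

$$e^{a_*\gamma}(W_i-\widetilde W_i)\le\xi+\frac{4\xi}{\kappa_0(1-\beta)}=2^{O(L)}\xi .$$

Because $\widetilde W_N=W_N$, we may start from $\xi=2^{-O(NL)}\epsilon$ and finish with error at most $\epsilon V^*$. All numbers have polynomially many bits. ∎

## 5 Intractability Below the Exponent $K/2$

**Theorem 3** *Assume SETH. Fix $K\ge2$, a rational $\beta\in(0,1)$, and $\eta>0$. No algorithm computes an $\epsilon$-optimal campaign in time $L^{O(1)}\epsilon^{-K/2+\eta}$, even for one fixed set of $K+1$ profiles.*

The profiles are $\mathcal S=\{0,1,\dots,K\}$, with

$$a_0=(1,\dots,1),\qquad a_l=(K+1)e_l\quad(1\le l\le K).$$

Any values $q_u(1),\dots,q_u(K)\in(0,1)$ are realized by some exposure. For now we also allow one product $\bot$ with $q_\bot\equiv0$, which we remove in Section 5.4.

We encode the following problem. We are given $k$ lists, each containing $n$ vectors of $\mathbb Z^K$ with entries of absolute value at most $kD$. We must decide whether one vector can be chosen from each list so that the sum is zero. Constants in this section depend only on $K$, $\beta$ and $k$, and $n$ is taken larger than a suitable constant.

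The construction has three steps. We first force the campaign to pass through $k$ blocks of products in order. We then force it to select one list entry in each block. Finally, we make its revenue depend only on the sum of the selected entries.

Write $w_t=\phi_0q_{\pi_1}\cdots q_{\pi_t}\in\mathbb R^{\mathcal S}$, where products of vectors are componentwise. Suppose that the prior, and the price and rejection probabilities of every offer, change by at most $\xi\le1$. Then $w_t$ changes by $O(t\xi)$. Since all prices below are bounded by a constant, the revenue changes by $O(\xi)$, uniformly in $\pi$. We refer to this as *stability*.

### 5.1 Forcing an Order

In contrast with Theorem 2, any pattern of prices can now be optimal.

**Lemma 4** *Let $R_1,\dots,R_J>1$ be arbitrary, and let $R_{J+1}=1$ and $R_\bot=(1+\beta)/2$. There are a positive prior, positive exposures $\zeta_1,\dots,\zeta_{J+1}$, and $\Delta>0$ such that campaigns beginning with $(1,\dots,J+1,\bot)$ earn at least $\Delta$ more than all others.*

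*Proof:* First put prior mass $4/5$ on profile 1 and $1/5$ on profile 2. Let $B=(1-\beta)/2$ and

$$\Phi(w)=w(1)+w(2)-2B\sqrt{w(1)w(2)} .$$

Set $z_0=2$. Given $z=z_{t-1}\in(1,2]$ and $R=R_t$, define

$$q_t(1)=\frac{R-1+c/z}{R-\beta},\qquad q_t(2)=\frac{R-1+cz}{R-\beta},$$

where $c\in(0,B)$ solves $c=B\big(1-\beta\sqrt{q_t(1)q_t(2)}\big)$. Such a $c$ exists by the intermediate value theorem. Both probabilities lie in $(0,1)$, because $cz<1-\beta$. Put $q_t(l)=1/2$ for $l\ge3$. Expanding gives

$$\Phi(w)-R_t\sum_{x=1,2}w(x)\big(1-q_t(x)\big)-\beta\Phi(wq_t)=\frac cz\Big(\sqrt{w(1)}-z\sqrt{w(2)}\Big)^2 .$$

For $\bot$, the left side equals $B\big(\sqrt{w(1)}-\sqrt{w(2)}\big)^2$. By telescoping, a campaign earns $\Phi(\phi_0)$ minus the discounted sum of these nonnegative losses. Until $\bot$ is used, product $t$ is lossless exactly when $\sqrt{w(1)/w(2)}=z_{t-1}$, and $\bot$ is lossless exactly when this ratio is $1$.

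Let $z_t=z\sqrt{q_t(1)/q_t(2)}$, which is the ratio after a lossless use of $t$. Then

$$z_t^2-1=\frac{R-1}{R-1+cz}\,(z^2-1).$$

Thus $2=z_0>z_1>\dots>z_J>z_{J+1}=1$. The prior has ratio $z_0$, so the lossless campaigns are exactly those beginning with $(1,\dots,J+1,\bot)$.

The other campaigns form a compact set in the product topology, and revenue is continuous on it. They therefore fall short by a positive margin. By stability, a margin remains when the prior is made positive on all of $\mathcal S$. ∎

Let $m=|\mathcal S|$ and $J=km$. Divide the products $1,\dots,J$ into $k$ consecutive blocks of length $m$. We apply Lemma 4 with

$$R_t=\beta^{1-t}P_b\quad\text{for $t$ in block }b,\qquad P_b=k+2-b .$$

Along the optimal campaign, the discounted price is then constant within each block.

For $j\le m$, let $p_j(x)$ be the probability that profile $x$ buys the $j$th product of a given block, conditional on reaching that block. We need $p_1,\dots,p_m$ to form a basis of $\mathbb R^{\mathcal S}$. Their determinant is analytic in the exposures. It is not identically zero: if all $m$ products have the same $q$, with distinct entries, then $p_j=(1-q)q^{j-1}$ gives a scaled Vandermonde matrix.

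By stability, we may therefore assume that the prior and exposures are rational and that every block has this basis property. We call this the *base instance*. Let $\bar V$ be its optimal revenue, and let $\bar w_t$ be the weights along its optimal campaign.

### 5.2 Selecting One Entry per Block

Let $\psi(x)\in[0,1]$ be the revenue from the final offers $(J+1,\bot)$, discounted to time 1, given that profile $x$ reaches them. Suppose that the exposures in block $b$ are perturbed by a total of $y_b\in\mathbb R^K$, while the order and the prices stay fixed. Revenue telescopes within each block, and equals

$$F(y_1,\dots,y_k)=P_1-\sum_{b=1}^k\sum_xc_b(x)\,\bar w_{bm}(x)\,e^{-a_x\cdot(y_1+\dots+y_b)} .$$

Here $c_b(x)=1$ for $b<k$, and $c_k(x)=2-\psi(x)\ge1$. Since the $a_x$ span $\mathbb R^K$, the Hessian of $F$ is negative definite. Since $K\ge2$, we can choose a unit vector $d_b$ orthogonal to $\nabla_{y_b}F(0)$ for each $b$. For small scalars $s_b$, we obtain

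$$F(s_1d_1,\dots,s_kd_k)\le\bar V-\Omega\Big(\sum_bs_b^2\Big).\tag{4}$$

Replace each of the products $1,\dots,J$ by $n$ copies, indexed by $i=1,\dots,n$. Let $\lambda_i=i+mni^2$. For each of the first $m-1$ products of block $b$, add $n^{-4}\lambda_id_b$ to the exposure of copy $i$. For the last product, add $-(m-1)n^{-4}\lambda_id_b$ instead. All of these changes are $O(1/n)$.

A campaign is *orderly* if it begins with a copy of $1$, a copy of $2$, and so on up to $J$, followed by $(J+1,\bot)$. It is *consistent* if, in addition, it uses a single index within each block. By Lemma 4 and stability, a campaign that is not orderly earns at most $\bar V-\Omega(1)$.

If an orderly campaign uses indices $i_1,\dots,i_m$ in block $b$, then $y_b=s_bd_b$, where

$$s_b=n^{-4}\Big[\sum_{j<m}(i_j-i_m)+mn\sum_{j<m}(i_j^2-i_m^2)\Big].$$

The first sum has absolute value less than $mn$. So $s_b=0$ forces both sums to vanish, which gives $\sum_{j<m}(i_j-i_m)^2=0$. An orderly but inconsistent campaign therefore has some $|s_b|\ge n^{-4}$. By (4), it earns at most $\bar V-\Omega(n^{-8})$. Every consistent campaign earns exactly $\bar V$.

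### 5.3 Testing the Sum

Let $\sigma_{b,i}$ be the $i$th vector of list $b$, divided by $Dn^9$. Add $\sigma_{b,i}$ to the exposure of copy $i$ of the last product in block $b$. We now adjust prices so that revenue depends on the selected vectors only through their sum.

Put $g(0)=-(K+1)$ and $g(l)=1$ for $l\ge1$, and define

$$G(\sigma)=\sum_xg(x)e^{-a_x\cdot\sigma}.$$

Then $\nabla G(0)=0$, and $\nabla^2G(0)=(K+1)^2I-(K+1)\mathbf 1\mathbf 1^\top$ is positive definite. Hence $G(\sigma)-G(0)=\Theta(\|\sigma\|^2)$ near zero.

Let $\Pi_b\in\mathbb R^{\mathcal S}$ be the product of the base rejection probabilities in block $b$. The copies with index $i$ have product $\Pi_{b,i}(x)=\Pi_b(x)e^{-a_x\cdot\sigma_{b,i}}$, since the shifts of Section 5.2 cancel. Define constant vectors

$$A_k=\psi+g/\bar w_J,\qquad A_{b-1}=P_b(1-\Pi_b)+\Pi_bA_b .$$

Fix $b$ and $i$, and let $p_1,\dots,p_m$ be the purchase vectors of these copies. They are within $O(1/n)$ of a fixed basis. So there are scalars $\rho_j=O(n^{-9})$ with

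$$\sum_{j=1}^m\rho_jp_j=(P_b-A_b)(\Pi_{b,i}-\Pi_b).$$

If $t$ is the $j$th product of block $b$, change the price of its copy $i$ to $\beta^{1-t}(P_b+\rho_j)$. The discounted revenue of the block, conditional on the profile and on reaching the block, becomes $r_{b,i}=P_b(1-\Pi_{b,i})+\sum_j\rho_jp_j$. For every $i$, we now have the exact identity

$$r_{b,i}+\Pi_{b,i}A_b=A_{b-1}.\tag{5}$$

Consider a consistent campaign with index $i_b$ in block $b$, and let $\sigma=\sum_b\sigma_{b,i_b}$. By (5), its revenue is

$$\sum_bw_{(b-1)m}\cdot r_{b,i_b}+w_J\cdot\psi=\phi_0\cdot A_0-w_J\cdot(A_k-\psi)=\phi_0\cdot A_0-G(\sigma).$$

The same calculation in the base instance gives $\bar V=\phi_0\cdot A_0-G(0)$. The campaign therefore earns $\bar V-(G(\sigma)-G(0))$.

All changes in this subsection are $O(n^{-9})$. By stability, campaigns that are not consistent still earn at most $\bar V-\Omega(n^{-8})$. A nonzero $\sigma$ has norm at least $1/(Dn^9)$. We have proved the following.

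**Lemma 5** *If the lists have a selection with sum zero, then $V^*=\bar V$. Otherwise $V^*\le\bar V-\Omega(D^{-2}n^{-18})$.*

### 5.4 Proof of Theorem 3

We use the main theorem of [1]: *under SETH, for every $\eta'>0$ there is a $\delta>0$ such that Subset Sum with $\nu$ positive integers and target $T$ cannot be solved in time $O(T^{1-\eta'}2^{\delta\nu})$.*

*Proof:* Suppose that an algorithm runs in time $O(L^C\epsilon^{-K/2+\eta})$. We may assume that $C\ge1$ and $\eta<K/2$.

Given a Subset Sum instance, let $D=\lfloor T^{1/K}\rfloor+1$. Split the items evenly into $k-1$ groups. For each group, list its subset sums that are at most $T$, written as vectors of $K$ digits in base $D$. The $k$th list consists of the vectors $-y$ for which $y\in\{0,\dots,kD-1\}^K$ and $\sum_ly_lD^{l-1}=T$. There are at most $k^K$ of these, because each coordinate is determined modulo $D$ by its predecessors.

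Pad the lists by repetition to a common length $n=O(2^{\nu/(k-1)})$. They have a selection with sum zero exactly when the Subset Sum instance is feasible.

Build the instance of Lemma 5, and let $\epsilon$ be a sufficiently small constant times $D^{-2}n^{-18}$. Give $\bot$ the exposure $\lceil\ln(1/\epsilon)\rceil\mathbf 1$, and round all prices and exposures to within $\epsilon$. By stability, every revenue changes by $O(\epsilon)$. The result is a valid instance with $L=O(n\log(1/\epsilon))$. Since the base instance is fixed and rational, the construction takes time $n\log^{O(1)}(1/\epsilon)$.

Run the algorithm and evaluate the first $O(\log(1/\epsilon))$ offers of its campaign. Comparing the revenue with $\bar V$ decides Subset Sum. Because $\epsilon^{-K/2+\eta}=O(T^{1-2\eta/K}n^{9K})$, the total time is

$$O\big(T^{1-\eta/K}\,n^{C+9K+1}\big)=O\big(T^{1-\eta/K}\,2^{(C+9K+1)\nu/(k-1)}\big).$$

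For a sufficiently large constant $k$, this contradicts [1]. ∎

The proof also applies to estimating $V^*$, and to the additive error used in [11], since $\bar V$ is a positive constant.

## 6 Two Related Models

The unrestricted problem of [11] allows arbitrary rational rejection probabilities. Our arguments settle its exponent as well.

**Corollary 1** *Fix a rational $\beta\in(0,1)$, an integer $s\ge2$, and $\eta>0$. The unrestricted problem with $s$ profiles can be solved in time $L^{O(1)}\epsilon^{-(s-1)/2-\eta}$. Under SETH, it cannot be solved in time $L^{O(1)}\epsilon^{-(s-1)/2+\eta}$.*

*Proof:* For the upper bound, run $H=O(\log(1/\epsilon))$ steps of backward value iteration on revenue vectors $\alpha\in\mathbb R^s$, starting from $\{0\}$. At each step, form all vectors $R_u(1-q_u)+\beta q_u\alpha$, and prune them by Lemma 1. Whenever $0\le w\le\phi_0$, we have $0\le w\cdot\alpha\le V^*$. So each pruning loses at most $\delta V^*$, and $\delta=\epsilon/(2H)$ suffices.

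For the lower bound, repeat Section 5 with $K=s$, profiles $1,\dots,s$, vectors $a_l=e_l$, and $g\equiv1$. Encode integers by $s-1$ digits, and append a coordinate that makes each vector's entries sum to zero. On this hyperplane, $G(\sigma)-G(0)=\Theta(\|\sigma\|^2)$ near zero. The argument is otherwise unchanged, with $D=\lfloor T^{1/(s-1)}\rfloor+1$. ∎

Two arbitrary profiles thus require exponent $1/2$, while any number of profiles with $K=1$ can be handled with exponent $0$.

The advertising application of [11] is a noisy-OR model with $K$ binary attributes. After rescaling exposures, its vectors $a_x$ lie in $\{0,1\}^K$. The hard instances of Corollary 1 have this form, and the unused profiles can be given total prior mass $O(\epsilon)$. Under SETH, the optimal exponent for this application therefore lies between $(K-1)/2$ and $K/2$.

## 7 Conclusion

Convexity of the unnormalized value function halves the exponent of the grid method. Under SETH, no further reduction is possible for $K\ge2$, while for $K=1$ the markdown structure gives a logarithmic dependence on the accuracy. Two questions remain open. One is the exact exponent for binary noisy-OR profiles. The other is the exponent when all prices are equal, since our lower bound relies on prices that rise to offset discounting.

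## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*, 2019. arXiv:1704.04546.

[2] S. Arya, G. D. da Fonseca and D. M. Mount. Near-optimal ε-kernel construction and related problems. *SoCG*, 2017. arXiv:1703.10868.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.* 32, 1946.

[4] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *J. Complexity* 5, 1989.

[5] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[6] S. Gaubert, W. McEneaney and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. *IEEE CDC*, 2011.

[7] D. Hsu, W. S. Lee and N. Rong. What makes some POMDP problems easy to approximate? *NIPS*, 2007.

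[8] E. P. Lazear. Retail pricing and clearance sales. *Amer. Econ. Rev.* 76, 1986.

[9] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.* 39, 1991.

[10] R. Mason and J. Välimäki. Learning about the arrival of sales. *J. Econ. Theory* 146, 2011.

[11] P. Rusmevichientong and B. Van Roy. A tractable POMDP for a class of sequencing problems. *UAI*, 2001. arXiv:1301.2308.
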